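# The Higher Derivatives of Pseudoinverses and Projectors: Bounds and Extremal Examples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A+tE$ be a real matrix pencil whose rank is constant for $t$ near $0$. It is shown that, in the spectral norm and for every $j\ge1$,

$$\Big\|\frac{d^j}{dt^j}(A+tE)^+\Big|_{t=0}\Big\|\le\sqrt2\;j!\,\|A^+\|^{j+1}\|E\|^j .$$

The constant depends neither on the order nor on the size of the matrices, and an example attains it at each order. For the orthogonal projector on the column space, and hence for the variable projection functional, the best constant valid for all orders is $2$. The classical methods give constants that grow exponentially with $j$.

We then construct an example showing that exponential growth cannot be removed from the mixed derivatives. Over matrices of full column rank and unrestricted size, with directions measured in the spectral norm, the best constant for the $j$-th Fréchet derivative of the projector is exactly $(1+\sqrt2)\,2^{(j-3)/2}$ for $j\ge3$. For the pseudoinverse it lies between $1.115\cdot2^{j/2}$ and $1.132\cdot2^{j/2}$ for $j\ge2$. For full column rank matrices of any fixed size the growth is subexponential.

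## 1. Introduction

When the linear parameters are eliminated from a separable least squares problem, what remains is the variable projection functional

$$r_2(\alpha)=\|y-\Phi(\alpha)\Phi^+(\alpha)y\|^2 .$$

Golub and Pereyra [6, Theorem 4.3] proved that the pseudoinverse of a differentiable matrix function $A$ of constant rank is differentiable, with

$$\mathbf DA^+=-A^+\,\mathbf DA\,A^+ + A^+A^{+T}\,\mathbf DA^T(I-AA^+)+(I-A^+A)\,\mathbf DA^T A^{+T}A^+ . \tag{1.1}$$

The right side involves only $A$, $\mathbf DA$ and $A^+$, so the formula can be applied repeatedly, and $A^+$ is as smooth as $A$. Each application, however, replaces one factor $A^+$ by three terms, two of which are absent for an ordinary inverse. In this paper we ask how much these terms cost at high order. The answer governs the accuracy of Taylor models of $\Phi^+y$ and of $r_2$.

All matrices are real unless we say otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We put

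$$X(A)=A^+,\qquad P(A)=P_A=AA^+,\qquad P_A^\perp=I-P_A ,$$

and $\mathbf D^j$ denotes the $j$-th Fréchet derivative. The standard of comparison is the inverse of a square matrix, whose derivative in the directions $E_1,\dots,E_j$ has norm at most $j!\,\|A^{-1}\|^{j+1}\prod\|E_i\|$. By the *constant* in an estimate we mean the factor by which this bound has to be multiplied. For the projector the exponent $j+1$ is replaced by $j$.

The first order is classical. Wedin [12] obtained the constant $\sqrt2$ for the pseudoinverse of a matrix of full rank, and $(1+\sqrt5)/2$ for general perturbations that preserve the rank; see also Stewart [9]. Expansions to all orders are treated in [1] for generalized inverses, and by Xia [13] for projectors on singular subspaces. The recent local analysis of variable projection in [8] uses derivatives of $\Phi$ up to the third order.

The best estimates of arbitrary order that we know come from two standard arguments.

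(a) Kato's contour integrals [7, Chapter II], applied to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, give the constants $2^{j+1}$ for the pseudoinverse and $2^j$ for the projector.

(b) For full column rank, Björck's scaled augmented matrix [3] is $\begin{pmatrix}\omega I&A\\A^T&0\end{pmatrix}$ with $\omega^{-1}=\sqrt2\|A^+\|$. Its inverse has norm $\sqrt2\|A^+\|$, and the Neumann series gives the constants $2^{(j+1)/2}$ and $2^{j/2}$.

We show that along a line of constant rank no growth occurs: Wedin's $\sqrt2$ serves for every order, even when the rank is deficient. For mixed derivatives, on the other hand, we show that the rate in (b) is attained. We have found neither fact in the literature.

The results are stated in Section 2. Section 3 gives the recurrence from which the derivatives are computed. The upper bounds are proved in Sections 4 and 5, and the examples are constructed in Section 6.

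## 2. Derivatives along a line and mixed derivatives.

We first consider a pencil $A+tE$ under the following hypothesis.

**H.** The rank of $A+tE$ is constant for real $t$ in a neighborhood of $0$.

This holds for every $E$ when $A$ has full rank. We denote the Taylor coefficients at $t=0$ by

$$X_j=\frac1{j!}\frac{d^j}{dt^j}(A+tE)^+,\qquad P_j=\frac1{j!}\frac{d^j}{dt^j}P_{A+tE}.$$

**Theorem 2.1.** *Let $j\ge1$.*

(a) *Under hypothesis* H,

$$\|X_j\|\le\sqrt2\,\|A^+\|^{j+1}\|E\|^j, \tag{2.1}$$

$$\|P_j\|\le2\,\|EA^+\|^j. \tag{2.2}$$

(b) *There is a $(j+2)\times(j+1)$ pencil of full column rank, with $\|A^+\|=\|E\|=1$, for which*

$$\|X_j\|=\sqrt2,\qquad\|P_j\|\ge2\cos\frac{\pi}{j+2}.$$

Thus $\sqrt2$ is best possible at each order, and $2$ is the least constant that serves for all orders.

Now let $\mu_j$ and $\nu_j$ be the least numbers such that

$$\|\mathbf D^jX(A)[E_1,\dots,E_j]\|\le\mu_j\;j!\,\|A^+\|^{j+1}\prod_i\|E_i\|, \tag{2.3}$$

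$$\|\mathbf D^jP(A)[E_1,\dots,E_j]\|\le\nu_j\;j!\,\|A^+\|^{j}\prod_i\|E_i\| \tag{2.4}$$

hold for all matrices $A$ of full column rank, of every size, and all $E_1,\dots,E_j$.

**Theorem 2.2.** *We have*

$$\nu_1=1,\qquad\nu_2=\frac{1+\sqrt5}2,\qquad\nu_j=(1+\sqrt2)\,2^{(j-3)/2}\quad(j\ge3).$$

*Furthermore $\mu_1=\sqrt2$, and for $j\ge2$*

$$1+\sqrt2\;\le\;\frac{\mu_j}{2^{(j-2)/2}\cos(\pi/8)}\;\le\;\sqrt6 .$$

The last two bounds differ by less than 1.5 percent. The example behind this theorem uses $j$ different directions and matrices whose size grows with $j$. The next result shows that the number of directions and the size must both be unbounded.

**Theorem 2.3.** *Let $A$ be $m\times n$ and of full column rank.*

(a) *If at most $N$ of the matrices $E_1,\dots,E_j$ are distinct, then (2.3) and (2.4) hold with the constant $8(j+2)^{N+2}$.*

(b) *For each $\varepsilon>0$ they hold, for all $j$ and all directions, with a constant $C(m,n,\varepsilon)(1+\varepsilon)^j$.*

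The derivatives of $P$ are symmetric matrices, and $\|y-P_Ay\|^2=\|y\|^2-y^TP_Ay$. Hence every statement about the projector, including the lower bounds, is also a statement about the variable projection functional for the worst unit vector $y$.

The proofs occupy Sections 4 to 6.

## 3. Algorithmia. A recurrence for the derivatives.

Let $A$ be $m\times n$ and of full column rank. For $M$ near $A$, the solution $x=M^+y$ and the residual $r=P_M^\perp y$ are determined by

$$r+Mx=y,\qquad M^Tr=0. \tag{3.1}$$

Let $(r_0,x_0)$ be the solution for $M=A$. For a direction $E$, define the linear map $S_E:(r,x)\mapsto(r',x')$ by

$$r'+Ax'=-Ex,\qquad A^Tr'=-E^Tr .$$

Put $g=Ex$ and $h=(EA^+)^Tr$. The vector $h$ lies in the column space of $A$, and

$$Ax'=h-P_Ag,\qquad r'=-h-P_A^\perp g. \tag{3.2}$$

The matrix of the system (3.1) is affine in $M$. Expanding its inverse in a Neumann series, we find that the derivative of $(r,x)$ in the directions $E_1,\dots,E_j$ is

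$$\sum_\sigma S_{E_{\sigma(j)}}\cdots S_{E_{\sigma(1)}}(r_0,x_0), \tag{3.3}$$

where $\sigma$ runs over the $j!$ permutations.

In particular, the $j$-th Taylor coefficient along $A+tE$ is $S_E^{\,j}(r_0,x_0)$. After one orthogonal factorization of $A$, each further order therefore costs $O(mn)$ operations.

## 4. Bounds of all orders for pencils of constant rank.

The main step is to divide the residual by $1-t^2$. The coefficients of the quotient satisfy an energy identity.

**Lemma 4.1.** *Let $A$ have full column rank, and let $\|Ex\|\le\|Ax\|$ for all $x$, that is, $\|EA^+\|\le1$. For a vector $y$, let $x_j$ and $r_j$ be the Taylor coefficients of $x(t)=(A+tE)^+y$ and $r(t)=P^\perp_{A+tE}\,y$. Then for all $j\ge0$ we have $\|r_j\|\le2\|y\|$ and*

$$\|Ax_j\|^2+2\sum_{i<j}\big(\|Ax_i\|^2-\|Ex_i\|^2\big)\le2\|y\|^2. \tag{4.1}$$

*Proof.* Write $r(t)/(1-t^2)=\sum_{j\ge0}w_jt^j$, and put $w_{-1}=w_{-2}=0$. Then $r_j=w_j-w_{j-2}$. Comparing coefficients in (3.1), after dividing its second equation by $1-t^2$, we get $w_0+Ax_0=y$ and, for $j\ge0$,

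$$w_{j+1}+Ax_{j+1}=w_{j-1}-Ex_j,\qquad A^Tw_j=-E^Tw_{j-1}. \tag{4.2}$$

Define

$$\mathcal E_j=\|w_j+Ax_j\|^2+\|w_{j-1}\|^2 ,$$

so that $\mathcal E_0=\|y\|^2$. By the first equation of (4.2),

$$\mathcal E_{j+1}=\|w_{j-1}-Ex_j\|^2+\|w_j\|^2 .$$

When the squares are expanded, the cross terms in these two expressions are $2x_j^TA^Tw_j$ and $-2x_j^TE^Tw_{j-1}$. They are equal by the second equation of (4.2). Therefore

$$\mathcal E_j-\mathcal E_{j+1}=\|Ax_j\|^2-\|Ex_j\|^2\ge0. \tag{4.3}$$

It follows that $\|w_j\|^2\le\mathcal E_{j+1}\le\|y\|^2$, and so $\|r_j\|\le2\|y\|$.

The second equation of (4.2) also gives $P_Aw_j=-(EA^+)^Tw_{j-1}$. Hence

$$Ax_j=P_A(w_j+Ax_j)+(EA^+)^Tw_{j-1},$$

and

$$\|Ax_j\|^2\le\big(\|w_j+Ax_j\|+\|w_{j-1}\|\big)^2\le2\mathcal E_j .$$

Summing (4.3) over the indices below $j$ now gives (4.1). ∎

After rescaling $t$, the lemma yields for every $A$ of full column rank and every $E$

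$$\|X_j\|\le\sqrt2\,\|A^+\|\,\|EA^+\|^j,\qquad\|P_j\|\le2\|EA^+\|^j. \tag{4.4}$$

The sum in (4.1) has not been used yet. In the rank deficient case it will absorb the coupling between two pencils of full rank. These are supplied by the following decomposition, a coarse version of the staircase form of a singular pencil (cf. Van Dooren [10]).

**Lemma 4.2.** *Under hypothesis* H *there are orthonormal bases, independent of $t$, in which*

$$A+tE=\begin{pmatrix}W&Y\\0&T\end{pmatrix}=\begin{pmatrix}W_0+tW_1&Y_0+tY_1\\0&T_0+tT_1\end{pmatrix},$$

*where $W_0$ has full row rank and $T_0$ has full column rank. Some blocks may be empty. As long as $W$ and $T$ keep these ranks,*

$$(A+tE)^+=\begin{pmatrix}W^+&-W^+YT^+\\0&T^+\end{pmatrix},\qquad P_{A+tE}=\begin{pmatrix}I&0\\0&P_T\end{pmatrix}. \tag{4.5}$$

*Proof.* By (1.1), the orthogonal projector $Q(t)$ on the null space of $A+tE$ is infinitely differentiable near $0$. Since $(A+tE)Q(t)=0$, its Taylor coefficients satisfy $EQ_i=-AQ_{i+1}$. Let $\mathcal V$ be the sum of the column spaces of all the $Q_i$, and let $\mathcal U=A\mathcal V$. Then $E\mathcal V\subset\mathcal U$, and $\mathcal V$ contains the null space of $A$.

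Bases adapted to $\mathcal V\oplus\mathcal V^\perp$ and $\mathcal U\oplus\mathcal U^\perp$ give the triangular form, and $W_0$ is onto. Suppose that $v\in\mathcal V^\perp$ and $T_0v=0$. Then $Av\in A\mathcal V$, so $v\in\mathcal V+\ker A=\mathcal V$, and $v=0$.

Finally, the products of $A+tE$ with the first matrix in (4.5), in the two orders, are $\operatorname{diag}(I,TT^+)$ and $\operatorname{diag}(W^+W,I)$. The four Penrose equations follow. ∎

We also need a familiar property of triangular contractions.

**Lemma 4.3.** *If $K=\begin{pmatrix}B&C\\0&D\end{pmatrix}$ has norm at most $1$, then for all $v$ and $x$*

$$2|v^TCx|\le\big(\|v\|^2-\|B^Tv\|^2\big)+\big(\|x\|^2-\|Dx\|^2\big).$$

*Proof.* Apply $2p^TKq\le\|p\|^2+\|q\|^2$ to $p=(v,Dx)$ and $q=(B^Tv,x)$. Then replace $v$ by $-v$. ∎

**Proof of Theorem 2.1(a).** The matrix $T_1T_0^+$ is a diagonal block of $EA^+$. Thus (2.2) follows from (4.4) and (4.5).

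For (2.1) the case $E=0$ is trivial, and otherwise $A\ne0$ by H. By scaling we may assume that $\|A^+\|=\|E\|=1$. Since $T_0^+,W_0^+$ are blocks of $A^+$, and $T_1,W_1$ are blocks of $E$, the four quadratic forms

$$a(x)=\|T_0x\|^2-\|x\|^2,\qquad b(x)=\|x\|^2-\|T_1x\|^2,$$

$$\tilde a(v)=\|W_0^Tv\|^2-\|v\|^2,\qquad\tilde b(v)=\|v\|^2-\|W_1^Tv\|^2$$

are nonnegative. In particular Lemma 4.1 applies to the pencils $T$ and $W^T$.

Apply Lemma 4.3 to $E$ with the vectors $v,x$. Apply it also to $A^+$ with the vectors $\lambda^{1/2}W_0^Tv$ and $\lambda^{-1/2}T_0x$, where $\lambda>0$. The results are

$$2|v^TY_1x|\le\tilde b(v)+b(x),\qquad2|v^TY_0x|\le\lambda\,\tilde a(v)+\lambda^{-1}a(x). \tag{4.6}$$

Let $y=(y',y'')$ and $z=(z',z'')$ be unit vectors, partitioned like the rows and the columns of $A$ respectively. Write

$$T^+y''=\sum x_it^i,\qquad(W^T)^+z'=\sum v_it^i .$$

By (4.5),

$$z^TX_jy=v_j^Ty'+z''^Tx_j-\sum_{i=0}^{j}v_{j-i}^TY_0x_i-\sum_{i=0}^{j-1}v_{j-1-i}^TY_1x_i .$$

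For the first term use $2|v_j^Ty'|\le\|v_j\|^2/\sqrt2+\sqrt2\|y'\|^2$, and treat the second in the same way. For the sums use (4.6), taking $\lambda=\sqrt2$ when $i=j$, $\lambda=1/\sqrt2$ when $i=0$, and $\lambda=1$ otherwise. These choices are consistent because $j\ge1$.

Then $a(x_j)$ and $\tilde a(v_j)$ receive the coefficient $1/\sqrt2$, and every form evaluated at an index below $j$ receives a coefficient at most $\sqrt2$. Hence

$$\begin{aligned}2|z^TX_jy|\le{}&\sqrt2\big(\|y'\|^2+\|z''\|^2\big)\\&+\frac1{\sqrt2}\Big[\|T_0x_j\|^2+2\sum_{i<j}\big(a(x_i)+b(x_i)\big)\Big]\\&+\frac1{\sqrt2}\Big[\|W_0^Tv_j\|^2+2\sum_{i<j}\big(\tilde a(v_i)+\tilde b(v_i)\big)\Big].\end{aligned}$$

By (4.1) the two brackets are at most $2\|y''\|^2$ and $2\|z'\|^2$. Thus

$$2|z^TX_jy|\le\sqrt2\big(\|y\|^2+\|z\|^2\big)=2\sqrt2 .\qquad∎$$

**Corollary 4.4.** *Under hypothesis* H, *let $t$ be real with $\rho=|t|\,\|A^+\|\,\|E\|<1$. Then for $j\ge1$*

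$$\Big\|(A+tE)^+-\sum_{i<j}X_it^i\Big\|\le\frac{\sqrt2\,\|A^+\|\rho^j}{1-\rho},\qquad\Big\|P_{A+tE}-\sum_{i<j}P_it^i\Big\|\le\frac{2\rho^j}{1-\rho}.$$

*Proof.* On the interval where $\rho<1$, the blocks $W$ and $T$ keep full rank, so the functions (4.5) are real analytic there. Their Taylor series converge on that interval by Theorem 2.1(a), and therefore represent them. It remains to sum the tails. ∎

For $j=1$ and full rank, the first estimate is the one that follows from Wedin's theorem.

To pass to several parameters we use a theorem of Banach [2]: *if $B$ is a symmetric $j$-linear form on a real Euclidean space, the maximum of $|B(h_1,\dots,h_j)|$ over unit vectors equals the maximum of $|B(h,\dots,h)|$ over unit vectors.* It extends to matrix valued forms by considering $z^TB(\cdot)y$.

**Corollary 4.5.** (a) *Let $\Phi$ be affine in $\alpha\in\mathbb R^k$ and of constant rank near a given point, and let $L=\max_{\|h\|=1}\|\mathbf D\Phi[h]\|$. At that point, for $j\ge1$ and unit vectors $h_1,\dots,h_j$,*

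$$\|\mathbf D^j\Phi^+[h_1,\dots,h_j]\|\le\sqrt2\,j!\,\|\Phi^+\|^{j+1}L^j,$$

$$|\mathbf D^jr_2[h_1,\dots,h_j]|\le2\,j!\,\|\Phi^+\|^jL^j\|y\|^2 .$$

(b) *Let $\Phi(t)$ be any matrix function of one real variable, of class $C^j$ and of constant rank near $0$. Put $\gamma_i=\|\Phi^{(i)}(0)\Phi^+(0)\|_F/i!$, and let $\beta_j$ be the coefficient of $t^j$ in $(1-\sum_{i=1}^j\gamma_it^i)^{-1}$. Then*

$$\|(P_\Phi)^{(j)}(0)\|\le2\,j!\,\beta_j .$$

*If $\Phi(0)$ has full column rank, then also*

$$\|(\Phi^+)^{(j)}(0)\|\le\sqrt2\,j!\,\|\Phi^+(0)\|\,\beta_j .$$

*Proof.* Part (a) is Theorem 2.1(a) combined with Banach's theorem.

For (b), let $A=\Phi(0)$, and suppose first that it has full column rank. Then $E\mapsto\|EA^+\|_F$ is a Euclidean norm that dominates $\|EA^+\|$. By (4.4) and Banach's theorem,

$$\|\mathbf D^lX(A)[E_1,\dots,E_l]\|\le\sqrt2\,l!\,\|A^+\|\prod_i\|E_iA^+\|_F ,$$

and the same holds for $P$ with $2$ in place of $\sqrt2\|A^+\|$. With $\Phi_i=\Phi^{(i)}(0)/i!$, the $j$-th Taylor coefficient of $\Phi^+$ is

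$$\sum_{l=1}^j\frac1{l!}\sum_{\substack{i_1+\dots+i_l=j\\ i_1,\dots,i_l\ge1}}\mathbf D^lX(A)[\Phi_{i_1},\dots,\Phi_{i_l}],$$

and likewise for $P_\Phi$. Both estimates follow.

If the rank is deficient, let the columns of $V$ be an orthonormal basis of the row space of $A$. Near $0$, the matrix $\Phi(t)V$ has full column rank and the same column space as $\Phi(t)$. Since $V(AV)^+=A^+$, it also has the same numbers $\gamma_i$. This gives the estimate for the projector. ∎

## 5. Upper bounds for the mixed derivatives.

In this section $A$ has full column rank, and we normalize so that $\|A^+\|=1$ and $\|E_i\|\le1$.

**Proof of the upper bounds in Theorem 2.2.** Let $\|y\|=1$, and follow one of the products in (3.3). Let $\xi_l$ and $\eta_l$ be the values of $\|Ax\|$ and $\|r\|$ after $l$ factors have been applied. Then $\xi_0^2+\eta_0^2=1$. Since $\|x\|\le\|Ax\|$, it is enough to bound $\xi_j$ and $\eta_j$.

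Consider one step (3.2), from $(\xi,\eta)$ to $(\xi',\eta')$, and put $u=\|P_Ag\|$. We have $\|g\|\le\xi$ and $\|h\|\le\eta$, so

$$0\le u\le\xi,\qquad\xi'\le u+\eta,\qquad\eta'^2\le\xi^2-u^2+\eta^2. \tag{5.1}$$

Let $G=\xi^2+2\eta^2$; the weight $2$ corresponds to Björck's scaling. From (5.1),

$$G'\le(u^2+2u\eta+3\eta^2)+2(\xi^2-u^2)=2G-(u-\eta)^2 .$$

The form $u^2+2u\eta+3\eta^2$ has largest eigenvalue $2+\sqrt2$. The middle expression therefore gives $G_1\le2+\sqrt2$, and the last one gives

$$G_l\le(2+\sqrt2)\,2^{l-1}\qquad(l\ge1). \tag{5.2}$$

For the pseudoinverse, $\xi_1\le\xi_0+\eta_0\le\sqrt2$. Since $2+\sqrt2=4\cos^2(\pi/8)$, we have for $j\ge2$

$$\xi_j\le\xi_{j-1}+\eta_{j-1}\le\big(\tfrac32G_{j-1}\big)^{1/2}\le\sqrt6\;2^{(j-2)/2}\cos\frac\pi8 .$$

For the projector, (5.1) gives $\eta_1\le1$, and for $j\ge2$

$$\eta_j^2\le\xi_{j-1}^2+\eta_{j-1}^2\le\xi_{j-2}^2+2\xi_{j-2}\eta_{j-2}+2\eta_{j-2}^2. \tag{5.3}$$

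The last form has largest eigenvalue $\big((1+\sqrt5)/2\big)^2$, which settles $j=2$. It is also at most $(1+1/\sqrt2)\,G_{j-2}$. For $j\ge3$, (5.2) then gives

$$\eta_j^2\le(1+\sqrt2)^2\,2^{j-3}.\qquad∎$$

For Theorem 2.3 we continue $X$ and $P$ to complex arguments. The next lemma is a form of the classical fact that the complexified square of the distance to a point of the unit sphere does not vanish in the Lie ball. We include a proof.

**Lemma 5.1.** *Let $a,e_1,\dots,e_N$ be real vectors with $\|a\|=1$ and $\|e_l\|\le1$. Let $z\in\mathbb C^N$ satisfy $\sum|z_l|\le s<1$. Then $v=a+\sum z_le_l$ satisfies $|v^Tv|\ge(1-s)^2$.*

*Proof.* Clearly $v\ne0$. Suppose that $v^Tv=0$. Then $v=p+\mathrm iq$, where $p$ and $q$ are real, orthogonal and of equal length. The matrix $J=(pq^T-qp^T)/\|p\|^2$ is skew symmetric, has norm $1$, and satisfies $Jv=\mathrm iv$.

Put $\ell(e)=a^T(I+\mathrm iJ)e$, so that $\ell(v)=0$ and $\ell(a)=1$. The vector $J^Ta$ is orthogonal to $a$ and has length at most $1$, so $|\ell(e)|\le\|e\|$ for real $e$. Hence $|\ell(v)|\ge1-s$, a contradiction.

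Now replace $z$ by $\zeta z$. Then $v^Tv$ becomes a polynomial in $\zeta$ of degree at most two, equal to $1$ at the origin, with no zero where $s|\zeta|<1$. It can therefore be written $(1-c_1\zeta)(1-c_2\zeta)$ with $|c_1|,|c_2|\le s$. Put $\zeta=1$. ∎

**Proof of Theorem 2.3.** (a) Write $A=QR$ with $Q^TQ=I$, so that $\|R^{-1}\|=1$. Multiplying $A$ and the $E_i$ on the right by $R^{-1}$ leaves the projectors unchanged, and $M^+=R^{-1}(MR^{-1})^+$ for $M$ of full column rank. We may therefore assume that $A^TA=I$.

Let the distinct directions be $F_1,\dots,F_N$, with multiplicities $j_1,\dots,j_N\ge1$. Put $M=A+\sum z_lF_l$, where $\sum|z_l|\le s<1$. Given a unit vector $x\in\mathbb C^n$, form real vectors $a$ and $e_l$ by stacking the real and imaginary parts of $Ax$ and $F_lx$. Expanding both sides shows that

$$x^*M^TMx=v^Tv,$$

with $v$ as in Lemma 5.1. Hence $\|(M^TM)^{-1}\|\le(1-s)^{-2}$.

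Since $\|M\|\le2$, the holomorphic functions $(M^TM)^{-1}M^T$ and $M(M^TM)^{-1}M^T$ are bounded by $4(1-s)^{-2}$. For real $z$ they are $M^+$ and $P_M$. Take $s=j/(j+2)$, so that this bound is $(j+2)^2$ and $s^{-j}<8$. Cauchy's estimate on the polydisc with radii $sj_l/j$ bounds the required derivatives by

$$8(j+2)^2\prod_lj_l!\,\Big(\frac j{j_l}\Big)^{j_l}.$$

Part (a) now follows from the multinomial inequality [4, Theorem 11.1.3]

$$\frac{j!}{\prod_l j_l!}\prod_l\Big(\frac{j_l}j\Big)^{j_l}\ge(j+1)^{-N}.$$

(b) We reduce to finitely many directions, as is done for polarization constants in [5]. Choose $F_1,\dots,F_N$ in the unit ball of the $m\times n$ matrices so that their convex hull contains the ball of radius $(1+\varepsilon/2)^{-1}$. Here $N$ depends only on $m,n,\varepsilon$. By multilinearity and (a), the constant is at most

$$8(j+2)^{N+2}(1+\varepsilon/2)^j\le C(m,n,\varepsilon)(1+\varepsilon)^j .\qquad∎$$

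## 6. Extremal examples.

**E1. A bidiagonal pencil. Proof of Theorem 2.1(b).**

Let $n=j+1$. Let $e_1,\dots,e_n$ and $f_0,\dots,f_n$ be the coordinate vectors of $\mathbb R^n$ and $\mathbb R^{n+1}$, and define

$$Ae_i=f_i,\qquad Ee_i=-f_{i-1}.$$

Both matrices have orthonormal columns. The orthogonal complement of the column space of $A+tE$ is spanned by $v=(1,t,\dots,t^n)^T$. Therefore

$$P^\perp_{A+tE}=\frac{vv^T}{v^Tv}=(1-t^2)\,vv^T+O(t^{2n+2}). \tag{6.1}$$

Row $0$ of the equation $r+(A+tE)x=y$ reads $f_0^Tr=y_0+t\,e_1^Tx$. By (6.1), the coefficient of $t^{j+1}$ on its left side is $y_{j+1}-y_{j-1}$. Hence

$$e_1^TX_j=f_{j+1}^T-f_{j-1}^T .$$

Thus $\|X_j\|\ge\sqrt2$, and (2.1) gives equality.

Again by (6.1), the $(i,k)$ entry of $-P_j$ is $1$ if $i+k=j$, is $-1$ if $i+k=j-2$, and is $0$ otherwise. Regard this as the adjacency matrix of a signed graph.

If $j$ is odd, the vertices $j,0,j-2,2,\dots,1,j-1$ form a path on $j+1$ vertices. The signs on a path can be removed by a diagonal orthogonal similarity, so $\|P_j\|=2\cos\frac\pi{j+2}$.

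If $j$ is even, the even vertices $j,0,j-2,2,\dots$ form a path on $j/2+1$ vertices with a loop at its last vertex. After negating the matrix if necessary, the signs can again be removed. The vector with components $\sin\frac{l\pi}{j+3}$, $l=1,\dots,j/2+1$, is then an eigenvector of this block, and $\|P_j\|\ge2\cos\frac\pi{j+3}$. ∎

**E2. Directions indexed by the axes of a cube. Proof of the lower bounds in Theorem 2.2.**

We arrange that all $j!$ products in (3.3) are equal, and that the last two inequalities of (5.1) are equalities at every step. The grading used for this purpose resembles that in the counterexamples to von Neumann's inequality in several variables (cf. Varopoulos [11]). Here it has to be advanced by $E_i$ and by $E_i^T$ at the same time.

Let $e_S$, for $S\subset\{1,\dots,j\}$, be an orthonormal basis of $\mathbb R^{2^j}$. Let $p_l,q_l$, for $l=1,\dots,j$, be unit vectors in $\mathbb R^2$, to be chosen below. Define $2^{j+1}\times2^j$ matrices by

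$$Ae_S=e_S\otimes\binom10,\qquad E_ie_S=\begin{cases}e_{S\cup\{i\}}\otimes p_{|S|+1},&i\notin S,\\[2pt] e_{S\setminus\{i\}}\otimes q_{|S|},&i\in S.\end{cases}$$

Each of them has orthonormal columns, so $\|A^+\|=\|E_i\|=1$.

Let $i\notin S$, and put $S'=S\cup\{i\}$ and $l=|S'|$. For $c\in\mathbb R^2$ we have $E_i^T(e_S\otimes c)=(q_l^Tc)\,e_{S'}$. Write $p_l=(-\cos\theta_l,\sin\theta_l)^T$. By (3.2), the map $S_{E_i}$ sends the pair $(e_S\otimes c,\ \xi e_S)$ to $(e_{S'}\otimes c',\ \xi'e_{S'})$, where

$$\xi'=q_l^Tc+\xi\cos\theta_l,\qquad c'=-\binom{q_l^Tc}{\xi\sin\theta_l}. \tag{6.2}$$

These formulas depend on $S$ and $i$ only through $l$.

Take $y=e_\emptyset\otimes(\xi_0,\eta_0)^T$ with $\xi_0,\eta_0\ge0$ and $\xi_0^2+\eta_0^2=1$. Then $x_0=\xi_0e_\emptyset$ and $r_0=e_\emptyset\otimes c_0$, where $c_0=(0,\eta_0)^T$. Each product in (3.3) uses every index exactly once. It therefore passes from $\emptyset$ to $\{1,\dots,j\}$ through the same sequence $(c_l,\xi_l)$, and the $j!$ products coincide. With $\eta_l=\|c_l\|$ we obtain

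$$\mu_j\ge|\xi_j|,\qquad\nu_j\ge\eta_j .$$

Choose the $q_l$ successively so that $q_l^Tc_{l-1}=\eta_{l-1}$. Then (6.2) becomes

$$\xi_l=\eta_{l-1}+\xi_{l-1}\cos\theta_l,\qquad\eta_l^2=\eta_{l-1}^2+\xi_{l-1}^2\sin^2\theta_l .$$

Start from $(\xi_0,\eta_0)=(\sin\frac\pi8,\cos\frac\pi8)$, and take $\theta_1=0$ and $\theta_2=\dots=\theta_l=\pi/4$. Since $\tan\frac\pi8=\sqrt2-1$, induction gives

$$(\xi_l,\eta_l)=2^{(l-1)/2}\cos\frac\pi8\cdot(\sqrt2,\,1)\qquad(l\ge1). \tag{6.3}$$

For the pseudoinverse with $j\ge2$, use (6.3) up to $l=j-1$ and take $\theta_j=0$. Then

$$\xi_j=(1+\sqrt2)\,2^{(j-2)/2}\cos\frac\pi8 .$$

For the projector with $j\ge3$, use (6.3) up to $l=j-2$ and take $\theta_{j-1}=0$, $\theta_j=\pi/2$. Then

$$\eta_j^2=2^{j-3}\cos^2\frac\pi8\;\big((1+\sqrt2)^2+1\big)=(1+\sqrt2)^2\,2^{j-3}.$$

For $j=2$, the angles $\theta_1=0$, $\theta_2=\pi/2$ give equality in (5.3). Taking $(\xi_0,\eta_0)$ to be the positive principal eigenvector of the form there, we get $\eta_2=(1+\sqrt5)/2$. The case $j=1$ of both constants is contained in E1. ∎

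**E3. A curved path of deficient rank.**

When the rank is deficient, (2.1) uses the fact that the whole line, near $t=0$, consists of matrices of that rank. Tangency is not enough, even for $j=1$. The matrix

$$A(t)=\begin{pmatrix}1&t&0\\0&1&t\\t&0&-t^3\end{pmatrix}$$

has rank two for all $t$, and $\|A^+(0)\|=\|A'(0)\|=1$. By (1.1), the derivative of $A^+$ at $0$ is $-e_1e_2^T+e_1e_3^T+e_3e_2^T$. Its norm is Wedin's constant $(1+\sqrt5)/2$, which exceeds $\sqrt2$.

Table I evaluates the formulas proved above for the projector. The upper bound along a line is the smaller of $2$ and $\nu_j$.

**Table I.** Constants for the projector, full column rank (rounded).

| Order $j$ | Neumann series bound $2^{j/2}$ | Best constant, mixed derivatives | Best constant, along a line |
|---|---|---|---|
| 1 | 1.414 | 1 | 1 |
| 2 | 2 | 1.618 | 1.618 |
| 3 | 2.828 | 2.414 | between 1.618 and 2 |
| 4 | 4 | 3.414 | between 1.801 and 2 |
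| 10 | 32 | 27.31 | between 1.941 and 2 |
| 20 | 1024 | 874.0 | between 1.981 and 2 |

We have not determined the individual entries of the last column for $j\ge3$, nor the exact value of $\mu_j$ for $j\ge2$. It also remains open whether matrices of size polynomial in $j$ can produce the exponential growth of E2.

## REFERENCES

1. Avrachenkov, K. E., J. A. Filar, and P. G. Howlett, *Analytic Perturbation Theory and Its Applications*, SIAM, Philadelphia (2013).

2. Banach, S., "Über homogene Polynome in $(L^2)$", Studia Math. 7, pp. 36-44 (1938).

3. Björck, Å., "Iterative refinement of linear least squares solutions I", BIT 7, pp. 257-278 (1967).

4. Cover, T. M., and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken (2006).

5. Dimant, V., D. Galicer, and J. T. Rodríguez, "The polarization constant of finite dimensional complex spaces is one", Math. Proc. Cambridge Philos. Soc. 172, pp. 105-123 (2022).

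6. Golub, G. H., and V. Pereyra, "The differentiation of pseudoinverses and nonlinear least squares problems whose variables separate", Stanford University Report STAN-CS-72-261 (1972). Also SIAM J. Numer. Anal. 10, pp. 413-432 (1973).

7. Kato, T., *Perturbation Theory for Linear Operators*, Springer, Berlin (1966).

8. Michelena, S., M. Ferreira Da Costa, and J. Picheral, "Local geometry of least squares for unmixing signals with parameter-dependent dictionaries", arXiv:2605.00585 (2026).

9. Stewart, G. W., "On the perturbation of pseudo-inverses, projections and linear least squares problems", SIAM Review 19, pp. 634-662 (1977).

10. Van Dooren, P., "The computation of Kronecker's canonical form of a singular pencil", Linear Algebra Appl. 27, pp. 103-140 (1979).

11. Varopoulos, N. Th., "On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory", J. Functional Analysis 16, pp. 83-100 (1974).

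12. Wedin, P.-Å., "Perturbation theory for pseudo-inverses", BIT 13, pp. 217-232 (1973).

13. Xia, D., "Normal approximation and confidence region of singular subspaces", Electron. J. Statist. 15, pp. 3798-3851 (2021).

**Key Words:** Pseudoinverse, Higher Fréchet Derivatives, Projectors, Matrix Pencils, Variable Projection.
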